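# A Short Worst-Case Analysis of the Selective Sampling Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

The selective sampling Perceptron asks for a label with a probability that decreases with the magnitude of its margin. Cesa-Bianchi, Gentile, and Zaniboni (2006) showed that it obeys a Perceptron-type mistake bound in expectation, both with a fixed sampling parameter and with one tuned on-line. We derive both results from the recursion for the squared norm of the weight vector: the term that the classical convergence proof discards from this recursion counts the unobserved mistakes. The adaptive bound, which had by far the longer proof, follows in a few lines and with smaller constants. The same argument recovers the bounds for the second-order Perceptron and for Winnow.

**Keywords:** selective sampling, on-line learning, Perceptron, mistake bounds

## 1. Introduction

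In selective sampling, a learner classifies a stream of instances and sees only the labels it asks for. It is charged for every wrong prediction, including those it never finds out about. A worst-case analysis must therefore control mistakes that leave the learner's state unchanged.

Cesa-Bianchi et al. (2006) studied the rule that asks for a label with probability $b/(b+|\widehat p|)$, where $\widehat p$ is the current margin. Their main result, a mistake bound for the Perceptron under this rule, has two forms. Their Theorem 1 treats a fixed $b$, whose best value depends on the data, and their Theorem 2 removes the need to know this value by changing $b$ during the run. A textbook account of the rule is given by Cesa-Bianchi and Lugosi (2006, Chap. 12). It has been extended to drifting targets (Moroshko and Crammer, 2014) and to passive-aggressive updates (Lu et al., 2016). Both forms are described in the survey of Hoi et al. (2021) and remain in use as baselines (Cui et al., 2026).

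The original proofs follow the distance from the weight vector to a rescaled comparison vector. The rescaling depends on $b$, so in the adaptive case the target moves. Most of the proof of Theorem 2, the only one we know of, is spent on the error terms created by this motion.

In this paper we count observed and unobserved mistakes separately. The observed mistakes form an ordinary Perceptron run, and the classical argument bounds them without reference to $b$. The unobserved mistakes are bounded by the norm recursion without reference to the comparison vector. Nothing has to be rescaled, and the error terms never arise. For fixed $b$ the saving is modest: the original proof is already short, and ours rearranges it so that the comparison vector leaves the recursion. For adaptive $b$ almost all of the work disappears, and the bound improves.

The ingredients are known. The norm recursion and the lower bound on the correlation with the comparison vector go back to Block (1962) and Novikoff (1962); see Mohri and Rostamizadeh (2013) for the nonseparable case. The expectation identity (1) is the probabilistic step of Cesa-Bianchi et al. (2006), and we reprove it. Following a potential of the sum of the updates, and introducing the comparison vector only at the end, is standard in dual analyses of on-line learning, including second-order methods (see, e.g., Orabona et al., 2015). Our contribution is the observation that, once the two counts are separated, a growing sampling parameter produces only terms of favorable sign.

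Section 2 proves the two Perceptron theorems and then treats the second-order algorithm. Section 3 covers Winnow, and Section 4 concludes. Theorems are numbered as in the original paper.

### Notation and basic definitions

All the algorithms have the form shown in Figure 1. They differ in how they compute the *margin* $\widehat p_t$ and the *scale* $b_t$. The example $(x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ may be any function of the earlier coins $Z_1,\dots,Z_{t-1}$, so a fixed sequence is a special case.

> **Initialization:** $k=0$, $v_0=0$.
>
> **For** $t=1,\dots,n$:
>
> 1. receive $x_t$, and compute $\widehat p_t$ and $b_t$ from $x_t$ and $z_1,\dots,z_k$;
> 2. output $\widehat y_t=+1$ if $\widehat p_t>0$, and $\widehat y_t=-1$ otherwise;
> 3. set $Z_t=1$ with probability $b_t/(b_t+|\widehat p_t|)$, and $Z_t=0$ otherwise;
> 4. if $Z_t=1$, ask for $y_t$; if also $y_t\ne\widehat y_t$, make an *update*: increase $k$ by one and set $z_k=y_tx_t$, $\;v_k=v_{k-1}+z_k$.

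Figure 1: Margin-based selective sampling. The index $t$ counts trials and $k$ counts updates.

Let $M_t$ be the indicator of $\widehat y_t\neq y_t$. Then $M=\sum_t M_t$ is the number of mistakes, and $K=\sum_t M_tZ_t\le M$ is the number of updates. If the $k$-th update occurs in trial $t$, we write

$$m_k=|\widehat p_t|=-y_t\widehat p_t\qquad\text{and}\qquad s_k=b_t .$$

For $u\in\mathbb R^d$ and $\gamma>0$, the expected hinge loss of $u$ on the updates is

$$\overline L=\overline L_{\gamma,n}(u)=\mathbb E\sum_{k=1}^K\max\{0,\gamma-u^\top z_k\}.$$

Finally, $X$ is any constant with $\|x_t\|\le X$ for all $t\le n$. For a fixed sequence one takes $X=\max_t\|x_t\|$.

## 2. Perceptron Algorithms and Their Analysis

We start with two facts that hold for every algorithm of Figure 1. Since $M_t$, $\widehat p_t$ and $b_t$ are determined by $Z_1,\dots,Z_{t-1}$, the conditional expectation of $M_tZ_t(1+|\widehat p_t|/b_t)$ given these coins is $M_t$. Summing over $t$ gives

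$$\mathbb E M=\mathbb E K+\mathbb E\sum_{k=1}^K\frac{m_k}{s_k}. \tag{1}$$

The last term is thus the expected number of unobserved mistakes. Next, summing $\gamma\le\max\{0,\gamma-u^\top z_k\}+u^\top z_k$ over $k$ gives

$$\mathbb E K\le\frac{\overline L}{\gamma}+\frac{\mathbb E[u^\top v_K]}{\gamma}. \tag{2}$$

Each of the original theorems also states that the expected number of queries is $\sum_t\mathbb E\big[b_t/(b_t+|\widehat p_t|)\big]$. This follows from step 3 by the same conditioning, and we do not repeat it below.

### 2.1 Perceptron with a Fixed Parameter

After $k$ updates, the Perceptron uses the margin $\widehat p_t=v_k^\top x_t$.

**Theorem 1** *For the Perceptron with $b_t=b>0$, and for every $n\geq1$, $u\in\mathbb R^d$ and $\gamma>0$,*

$$\mathbb E M\le\left(1+\frac{X^2}{2b}\right)\frac{\overline L}{\gamma}+\frac{\|u\|^2(2b+X^2)^2}{8b\gamma^2}.$$

**Proof of Theorem 1.** Since $v_{k-1}^\top z_k=-m_k$, expanding $\|v_{k-1}+z_k\|^2$ gives

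$$2m_k=\|z_k\|^2+\|v_{k-1}\|^2-\|v_k\|^2. \tag{3}$$

Hence $2\sum_k m_k\le KX^2-\|v_K\|^2$. Insert this in (1) and apply (2). With $c=1+X^2/(2b)$,

$$\mathbb E M\le c\,\mathbb E K-\frac{\mathbb E\|v_K\|^2}{2b}\le c\,\frac{\overline L}{\gamma}+\mathbb E\left[\frac c\gamma\,u^\top v_K-\frac{\|v_K\|^2}{2b}\right].$$

The bracket is a concave quadratic in $v_K$. Its maximum is $bc^2\|u\|^2/(2\gamma^2)$, the second term of the bound. ■

For $0<a\le b$ we may first use $m_k/b\le m_k/a$ in (1). The same run therefore satisfies the bound with $a$ in place of $b$, so the guarantee need not become vacuous as $b\to\infty$.

### 2.2 Perceptron with an Adaptive Parameter

The adaptive algorithm of Cesa-Bianchi et al. (2006) has a parameter $\beta>0$. After $k$ updates it uses the Perceptron margin and the scale[^1]

$$b_t=\beta\sqrt{k+1}\,\max\big\{\|z_1\|^2,\dots,\|z_k\|^2,\|x_t\|^2\big\}. \tag{4}$$

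[^1]: This is called $b_{t-1}$ in the original paper. It vanishes only if $x_t$ and all earlier $z_j$ are zero. Then $\widehat p_t=0$, and we take the query probability to be 1, as for any other zero margin. Such trials produce no unobserved mistakes. Their updates form an initial segment on which $v_k=0$, and are omitted from sums with denominator $s_k$.

**Theorem 2** *For the Perceptron with scale (4), and for every $n\ge1$, $u\in\mathbb R^d$ and $\gamma>0$,*

$$\mathbb E M\le\frac{\overline L}{\gamma}+\frac{B^2}{2}+B\sqrt{\frac{\overline L}{\gamma}+\frac{B^2}{4}},\qquad\text{where}\quad B=R+\frac1\beta,\quad R=\frac{\|u\|X}{\gamma}.$$

The original bound is this expression with $\overline L/\gamma$ increased to $\overline L/\gamma+R/(2\beta)$ and $B$ increased to $R+(1+3R/2)/\beta$. The expression is increasing in both quantities, so Theorem 2 implies the original statement.

**Proof of Theorem 2.** By (4), $s_k=\beta\sqrt k\,\max_{j\le k}\|z_j\|^2$, which is nondecreasing in $k$. Divide (3) by $2s_k$ and sum:

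$$\sum_{k=1}^K\frac{m_k}{s_k}\le\sum_{k=1}^K\frac1{2\beta\sqrt k}+\sum_{k=1}^K\frac{\|v_{k-1}\|^2-\|v_k\|^2}{2s_k}\le\frac{\sqrt K}{\beta}. \tag{5}$$

For the last step, $\sum_{k\le K}1/\sqrt k\le2\sqrt K$, and the sum of differences is nonpositive. Indeed $v_0=0$, and each later $\|v_k\|^2$ is subtracted with weight $1/(2s_k)$ and added back, if at all, with weight $1/(2s_{k+1})\le1/(2s_k)$.

Since $m_k\ge0$, equation (3) also gives $\|v_K\|\le X\sqrt K$, so $u^\top v_K/\gamma\le R\sqrt K$. Now (1), (2) and (5), followed by $K\le M$ and Jensen's inequality, yield

$$\mathbb E M\le\frac{\overline L}{\gamma}+\Big(R+\frac1\beta\Big)\mathbb E\sqrt K\le\frac{\overline L}{\gamma}+B\sqrt{\mathbb E M}.$$

Thus $\sqrt{\mathbb E M}\le B/2+\sqrt{\overline L/\gamma+B^2/4}$, and squaring gives the claim. ■

The coefficient $1/\beta$ cannot be lowered. Let $e_k=(\cos\frac{k\pi}3,\sin\frac{k\pi}3)$. Present, with label $+1$, a block of $N$ copies of each of the unit vectors $e_1,\ e_2-e_1,\ \dots,\ e_r-e_{r-1}$. The first block causes exactly one mistake, which is an update. If every earlier block has caused an update, the weight entering block $k\ge2$ is $e_{k-1}$. The margin in that block is then $-1/2$ until the first query and $+1/2$ afterwards.

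The probability that some block causes no update is exponentially small in $N$. Hence, as $N\to\infty$, we have $\mathbb E K\to r$ and

$$\mathbb E M\to r+\sum_{k=2}^r\frac1{2\beta\sqrt k}=r+\frac{\sqrt r}{\beta}+O(1),$$

where the $O(1)$ term is bounded in terms of $\beta$ alone. For $u=0$ we have $\overline L/\gamma=\mathbb E K$ and $R=0$, so the bound of Theorem 2 also tends to $r+\sqrt r/\beta+O(1)$.

### 2.3 Second-Order Perceptron

Let $A_k=I+\sum_{j\le k}z_jz_j^\top$ and $D_k=\ln\det A_k$. After $k$ updates, the second-order Perceptron (Cesa-Bianchi et al., 2005) uses the margin $\widehat p_t=v_k^\top(A_k+x_tx_t^\top)^{-1}x_t$.

**Theorem 3** *For the second-order Perceptron with $b_t=b>0$, and for every $n\ge1$, $u\in\mathbb R^d$ and $\gamma>0$,*

$$\mathbb E M\le\frac{\overline L}{\gamma}+\frac b{2\gamma^2}\,u^\top\mathbb E[A_K]\,u+\frac{\mathbb E D_K}{2b}.$$

This is the original statement, because $D_K=\sum_i\ln(1+\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\sum_tM_tZ_tx_tx_t^\top$. The original proof imports an identity from on-line regression. Here it suffices to expand a square.

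**Proof of Theorem 3.** Put $Q_k=v_k^\top A_k^{-1}v_k$. Since $v_{k-1}^\top A_k^{-1}z_k=-m_k$,

$$Q_k=v_{k-1}^\top A_k^{-1}v_{k-1}-2m_k+z_k^\top A_k^{-1}z_k .$$

The first term is at most $Q_{k-1}$, because $A_k\succeq A_{k-1}$. Taking determinants in $A_{k-1}=A_k-z_kz_k^\top$ shows that the last term equals $1-e^{-(D_k-D_{k-1})}$, which is at most $D_k-D_{k-1}$. Therefore

$$2m_k\le D_k-D_{k-1}+Q_{k-1}-Q_k. \tag{6}$$

Sum over $k$ and use (1) and (2):

$$\mathbb E M\le\frac{\overline L}{\gamma}+\mathbb E\left[\frac{u^\top v_K}{\gamma}-\frac{v_K^\top A_K^{-1}v_K}{2b}\right]+\frac{\mathbb E D_K}{2b}.$$

The maximum of the bracket over $v_K$ is $b\,u^\top A_Ku/(2\gamma^2)$. ■

Cesa-Bianchi et al. (2006) report that they found no adaptive version of this algorithm. Since (6) has the shape of (3), the proof of Theorem 2 supplies one. After $k$ updates, use $b_t=\beta\sqrt{\ln\det(A_k+x_tx_t^\top)}$, with the same convention for a zero scale. This is a self-confident tuning in the sense of Auer et al. (2002).

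Then $s_k=\beta\sqrt{D_k}$ is nondecreasing, and $(D_k-D_{k-1})/(2\sqrt{D_k})\le\sqrt{D_k}-\sqrt{D_{k-1}}$. Dividing (6) by $2s_k$ and summing as in (5) gives $\sum_km_k/s_k\le\sqrt{D_K}/\beta$. Summing (6) directly gives $Q_K\le D_K$, so $u^\top v_K\le\sqrt{(u^\top A_Ku)\,D_K}$. By (1), (2) and the Cauchy–Schwarz inequality,

$$\mathbb E M\le\frac{\overline L}{\gamma}+\left(\frac{\sqrt{u^\top\mathbb E[A_K]\,u}}{\gamma}+\frac1\beta\right)\sqrt{\mathbb E D_K}$$

for all $u$ and $\gamma$. Apart from the term $1/\beta$, this has the form of Theorem 3 with the best $b$.

## 3. Winnow

Zero-threshold Winnow (Littlestone, 1988; Grove et al., 2001) starts from uniform weights. At the $k$-th update it multiplies the $i$-th weight by $e^{\eta z_{k,i}}$ and normalizes. After $k$ updates its margin is therefore $\widehat p_t=w_k^\top x_t$, where

$$w_{k,i}=\frac{e^{\eta v_{k,i}}}{W_k},\qquad W_k=\sum_{i=1}^de^{\eta v_{k,i}}.$$

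**Theorem 4** *Suppose $\|x_t\|_\infty\le X_\infty$ for all $t\le n$, and let $\gamma>0$ and $\alpha\in(0,1)$. For Winnow with $\eta=2(1-\alpha)\gamma/X_\infty^2$ and $b_t=\alpha\gamma$, and for every $u$ in the probability simplex,*

$$\mathbb E M\le\frac1\alpha\,\frac{\overline L}{\gamma}+\frac1{2\alpha(1-\alpha)}\,\frac{X_\infty^2\ln d}{\gamma^2}.$$

**Proof.** Like the original proof, we use the lemma of Hoeffding (1963): a random variable with $|\xi|\le C$ satisfies $\ln\mathbb E e^{\eta\xi}\le\eta\,\mathbb E\xi+\eta^2C^2/2$. It gives

$$\frac1\eta\ln\frac{W_k}{W_{k-1}}=\frac1\eta\ln\sum_iw_{k-1,i}\,e^{\eta z_{k,i}}\le-m_k+(1-\alpha)\gamma .$$

We have $W_0=d$ and $\ln W_K\ge\eta\max_iv_{K,i}\ge\eta\,u^\top v_K$. Summing over $k$ therefore gives

$$\sum_{k=1}^Km_k\le(1-\alpha)\gamma K-u^\top v_K+\frac{\ln d}{\eta}.$$

By (1) and then (2),

$$\alpha\gamma\,\mathbb E M\le\gamma\,\mathbb E K-\mathbb E[u^\top v_K]+\frac{\ln d}\eta\le\overline L+\frac{\ln d}\eta .$$

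Divide by $\alpha\gamma$ and substitute the value of $\eta$. ■

## 4. Conclusions and Open Problems

Under margin-based sampling, the expected number of unobserved mistakes equals the expectation of a weighted sum of the margins at the updates. For each algorithm considered here, the usual potential already bounds that sum. For the first- and second-order Perceptron the potential is nonnegative and starts at zero, which is why an increasing scale costs only one more line of proof.

The argument gives upper bounds on margins, whereas a guarantee of few queries would need lower bounds. It therefore does not address the question, raised by Cesa-Bianchi et al. (2006), of bounding the number of queried labels in terms of the data.
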